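\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dimension-Free Federated Optimization of Discontinuous Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models are evaluated by discontinuous metrics, such as classification error and the area under the ROC curve (AUC). Convergence guarantees for training them usually concern a surrogate loss, whose stationary points need not be stationary for the metric. We determine the single-pass sample complexity of optimizing the metric itself. The loss is a bounded, possibly discontinuous outer function of a smooth nonconvex model. We assume that the model outputs do not concentrate near the jumps and that the population objective is smooth. We give an algorithm that finds an $\epsilon$-stationary point with $O(1/(K\epsilon^6))$ samples on each of $K$ arbitrarily heterogeneous devices and $O(1/\epsilon^2)$ communication rounds. Neither bound depends on the number of parameters or outputs. We then prove lower bounds for randomized algorithms that match both bounds up to absolute constants, already for binary classification error with weight decay. For the exact AUC, the optimal total sample complexity under the corresponding assumptions is $\Theta(1/\epsilon^4)$.
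\end{abstract}

\section{Introduction}

In federated learning \cite{mcmahan}, several devices train one model on their pooled data by exchanging messages with a server. The model is then judged by a metric such as accuracy or, on imbalanced data, the AUC. On any finite sample these metrics are piecewise constant in the model parameters. Their sample gradients vanish almost everywhere, even when the population metric is smooth and has a large gradient.

The usual remedy is a surrogate loss. Ying et al.~\cite{ying} wrote the square surrogate of the AUC as a minimax problem. Zhang et al.~\cite{zhang} studied a federated compositional version of that problem. They obtained $O(1/(K\epsilon^4))$ samples per device and $O(1/\epsilon^3)$ rounds, with a proof that uses homogeneous data. Such guarantees do not transfer to the metric. For example, let $V$ be uniform on $[-1,1]$ and let $x\in\R$ be the parameter. Give a negative example the score $V$, and give a positive example the score $V+x$ or $V-4-x/5$ with equal probability. Up to a constant, the square surrogate is $\frac12(1-x)^2+\frac12(5+x/5)^2$, whose unique minimizer is $x=0$. The AUC at that point is $1/4$ and its derivative is $1/4$. At $x=2$ the AUC is $1/2$.

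This leads to the following question. \textbf{Can a discontinuous metric of a large model be optimized directly, with a number of samples independent of the model size, and what is the optimal rate?} Two obstacles stand in the way. Perturbing the parameters estimates the correct gradient, but at a cost that grows with their number. Smoothing the loss in the space of scores avoids that cost, but the usual control of its bias requires regularity of the score densities and of conditional mean gradients. We make no such assumption.

Our answer rests on one structural fact. Up to an error of $\epsilon$, the true gradient lies in the span of the model gradients of $O(1/\epsilon^2)$ samples drawn near the jumps. Inside this span, it can be recovered from values of the metric alone. Our contributions are as follows.
\begin{itemize}
\item We give an algorithm for general discontinuous losses with total sample complexity $O(1/\epsilon^6)$, linear speedup and $O(1/\epsilon^2)$ rounds. It needs no bound on heterogeneity. To our knowledge, no dimension-free bound with any exponent was known under these assumptions.
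\item We prove that the sample bound is optimal among single-pass algorithms and that the round bound is optimal. This includes the dependence on smoothness, noise and initial gap. The result holds although the model is smooth on every sample and each sample may be queried at many points. Variance reduction therefore cannot improve the rate in this model.
\item We show that the same algorithm and the same hard construction give the tight rate $\Theta(1/\epsilon^4)$ for the exact AUC.
\end{itemize}

\section{Related Work}

\paragraph{Optimization of Discontinuous Metrics.}
Gradients of probability functions have long been studied in stochastic programming \cite{uryasev}, as have mollifiers for discontinuous objectives \cite{enw}. Kernel estimators \cite{horowitz,liuhong} obtain rates by assuming smooth densities near the decision boundary. Direct loss minimization \cite{mcallester,song} recovers the gradient in a limit, and perturbed optimizers \cite{berthet} differentiate a smoothed objective. Ghanbari and Scheinberg~\cite{ghanbari} optimize the exact error and AUC of linear classifiers under Gaussian data.

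Zeroth-order methods \cite{ghadimi,nesterov,berahas} have bounds that grow with the dimension. The closest algorithm to ours is guided evolutionary strategies \cite{guided}, which concentrates random search in a subspace of surrogate gradients. Its analysis takes the correlation between this subspace and the true gradient as a parameter. We construct a subspace that provably captures the gradient. We also use Maurey's sampling argument \cite{pisier} and the symmetric two-point estimator analyzed by Shamir~\cite{shamir}.

\paragraph{Federated Learning.}
Federated AUC maximization has been analyzed for minimax surrogates \cite{guo,vangapally}, compositional minimax surrogates \cite{zhang}, and smooth pairwise losses \cite{fedxl}. These guarantees concern the surrogate objectives, so their exponents are not directly comparable with ours.

\paragraph{Lower Bounds.}
Building on the chain functions of Carmon et al.~\cite{carmon}, Arjevani et al.~\cite{arjevani} proved that $\epsilon^{-4}$ is optimal with bounded gradient variance and that $\epsilon^{-3}$ is optimal with mean-squared smoothness. Tight bounds are now also known for nonconvex-strongly-concave problems \cite{zhou,zwy} and for Lipschitz objectives \cite{cutkosky,kornowski}. We borrow the chain and its smooth progress gate from \cite{carmon,arjevani}, and the split of odd and even links between devices from \cite{arjevanishamir}. Our way of hiding each link is different, as Section~\ref{sec:theory} explains.

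\section{Preliminaries}

\subsection{Compositional Objectives with Discontinuous Losses}

Device $k$ can sample from a distribution $\D_k$. Let $\D=\frac1K\sum_{k=1}^K\D_k$. We consider
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ \Phi(x)=F(x)+r(x),\qquad F(x)=\E_{\xi\sim\D}\big[f(g(x;\xi);\xi)\big].
\end{equation}
The inner function $g(\cdot;\xi):\R^d\to\R^{d_g}$ is the model output. The outer function $f(\cdot;\xi):\R^{d_g}\to[0,1]$ is the metric. Unlike in \cite{zhang}, it is applied to the output of each sample. The function $r$ is a known regularizer, such as weight decay, and may be zero. All functions are measurable.

For classification error, $g$ is the label times the score and $f(y)=\I[y\le0]$. Vector outputs cover top-$k$ error, ranking metrics of a list, and the probability of violating a system of constraints.

\subsection{Problem Setup}

\begin{assumption}\label{as:inner}
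For every $\xi$, the function $g(\cdot;\xi)$ is differentiable, and for all $x,x'$,
\[
\|\nabla g(x;\xi)\|_F\le C_g,\qquad \|\nabla g(x;\xi)-\nabla g(x';\xi)\|_{\rm op}\le L_g\|x-x'\|.
\]
\end{assumption}

\begin{assumption}\label{as:outer}
For every $b>0$, a device can compute a weight $\kappa_b(x;\xi)\in[0,1]$ such that for all $x,y,\xi$,
\[
|f(y;\xi)-f(g(x;\xi);\xi)|\le\kappa_b(x;\xi)\Big(1+\frac{\|y-g(x;\xi)\|^2}{b^2}\Big),\qquad \E_{\xi\sim\D}[\kappa_b(x;\xi)]\le Bb.
\]
\end{assumption}

Assumption~\ref{as:outer} follows from the usual margin condition. Suppose $f(\cdot;\xi)$ is constant on the open ball of radius $\rho=\rho(x;\xi)$ around $g(x;\xi)$, and $\Prob(\rho\le t)\le B't$ for all $t\geq 0$. Then $\kappa_b=b^2/(b^2+\rho^2)$ satisfies the first inequality, and
\[
\E[\kappa_b]\le\int_0^\infty B't\,\frac{2b^2t}{(b^2+t^2)^2}\,dt=\frac{\pi}{2}B'b.
\]
For $f(y)=\I[y\le0]$ we always take $\rho=|g|$. It then suffices that $g(x;\xi)$ has a density bounded by $B/\pi$. For ranking metrics, $\rho$ can be half the smallest gap between scores.

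\begin{assumption}\label{as:smooth}
The functions $F$ and $r$ have $L$-Lipschitz gradients, and $\Phi(x_0)-\inf\Phi\le\Delta$. By enlarging $L$ if necessary, we take $L\ge BL_g$.
\end{assumption}

Only the pooled objective has to be smooth. The objective of an individual device need not be, and no density is assumed to be continuous.

For AUC maximization, device $k$ samples positive examples from $\D_k^+$ and negative examples from $\D_k^-$. Let $\D^\pm=\frac1K\sum_k\D_k^\pm$, and let $h(x;a)$ be the score of example $a$. Then $F=1-\mathrm{AUC}$ has the form in Eq.~\eqref{eq:problem} with
\[
\xi=(a^+,a^-)\sim\D^+\times\D^-,\qquad g(x;\xi)=h(x;a^+)-h(x;a^-),\qquad f(y)=\I[y\le0].
\]
Pairs across devices are included. In this case we use the following condition, which implies Assumptions~\ref{as:inner} and~\ref{as:outer}.

\begin{assumption}\label{as:auc}
Each $h(\cdot;a)$ is $(C_g/2)$-Lipschitz with an $(L_g/2)$-Lipschitz gradient. For every $x$, the score has a density bounded by $B/\pi$ under each of $\D^+$ and $\D^-$.
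\end{assumption}

\textbf{Oracle model:} A \emph{query} returns the model output and its Jacobian for one sample at one point. In a \emph{round}, devices query their own samples separately and then exchange arbitrary messages. An algorithm is \emph{single-pass} if a device finishes querying a sample before it draws the next one and before the round ends. It may query that sample at many adaptively chosen points, and it may store all answers. This includes the multi-point stochastic oracle of \cite{arjevani}.

\textbf{Notation:} We write $\sigma=BC_g$. This quantity is unchanged when the scores are rescaled. The symbols $O,\Omega,\Theta$ hide only absolute constants when the problem parameters are displayed.

\section{Methodology}

Algorithm~\ref{alg} uses two rounds per iteration. The first finds a subspace, and the second estimates the gradient inside it. All random draws are independent given the past.

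\begin{algorithm}[h]
\caption{Boundary Subspace Descent}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0$, $T$, $n$, $D_0$, $\delta$, $b$, $\eta$.
\FOR{$t=0,\dots,T-1$}
\STATE Each device receives $x_t$, draws $n/K$ fresh samples, and keeps each with probability $\kappa_b(x_t;\xi)$. For every kept sample it draws $\zeta\sim N(0,I)$ and uploads $p=\nabla g(x_t;\xi)^\top\zeta$.
\STATE The server sets $D=D_0+(\text{number of uploaded vectors})$. It computes an orthonormal basis of the span of these vectors and $\nabla r(x_t)$, and pads it with zero columns to form $U\in\R^{d\times D}$.
\STATE The server sets $s=\delta/\sqrt D$ and $M=4D$. It draws $z_1,\dots,z_M$ uniformly from the sphere of radius $\sqrt D$ in $\R^D$ and broadcasts the vectors $sUz_m$.
\STATE Each device draws $n/K$ fresh samples and keeps each with probability $\kappa_b(x_t;\xi)$. From the devices' partial sums, the server computes, for $z=z_1,\dots,z_M$,
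\[
Y(z)=\ip{\nabla r(x_t)}{Uz}+\frac{1}{2sn}\sum_{\text{kept }\xi}\frac{f(g(x_t+sUz;\xi);\xi)-f(g(x_t-sUz;\xi);\xi)}{\kappa_b(x_t;\xi)}.
\]
\STATE The server sets $u_t=\frac1M\sum_{m=1}^MY(z_m)Uz_m$ and $x_{t+1}=x_t-\eta u_t$.
\ENDFOR
\RETURN $\hat x$ drawn uniformly from $x_0,\dots,x_{T-1}$.
\end{algorithmic}
\end{algorithm}

Given a target accuracy $\epsilon$, we set
\begin{equation}\label{eq:params}
\gamma=\frac{\epsilon}{50},\quad \delta=\frac\gamma L,\quad \nu=\frac{\gamma^2}{L},\quad b=\frac\nu B,\quad D_0=\Big\lceil\frac{\sigma^2}{\gamma^2}\Big\rceil,\quad n=K\Big\lceil\frac{D_0}{\nu K}\Big\rceil,\quad \eta=\frac1{2L},\quad T=\Big\lceil\frac{16L\Delta}{\epsilon^2}\Big\rceil.
\end{equation}
In expectation, at most a fraction $\nu$ of the samples is kept. The others cost one forward pass each. The Jacobians only determine the search directions, while the coefficients of the update come from the metric itself.

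\paragraph{The AUC Variant.}
For the AUC, a batch of examples supplies quadratically many pairs, and no thinning is needed. Set
\[
n_1=K\lceil D_0/K\rceil,\qquad n_2=K\big\lceil\max\{D_0,\sqrt{D_0/\nu}\}/K\big\rceil.
\]
In Step 2, each device draws $n_1/K$ examples of each class and uploads their gradients $\nabla h(x_t;a)$. In Step 3, we take $D=2n_1+1$. In Step 5, each device draws $n_2/K$ examples of each class and uploads their scores at the $2M$ perturbed points. With $\hat F$ the fraction of misordered pairs among all $n_2^2$ pairs, the server uses
\[
Y(z)=\ip{\nabla r(x_t)}{Uz}+\frac{\hat F(x_t+sUz)-\hat F(x_t-sUz)}{2s}.
\]
Both versions of the algorithm are single-pass.

\section{Theoretical Analysis}\label{sec:theory}

We first state the upper bounds. All proofs are in Appendix~\ref{app}.

\begin{theorem}\label{th:upper}
Suppose Assumptions~\ref{as:inner}--\ref{as:smooth} hold, $\epsilon\le\min\{\sigma,\sqrt{L\Delta}\}$, and $K\le L\sigma^2/\epsilon^4$. With the parameters in Eq.~\eqref{eq:params}, Algorithm~\ref{alg} satisfies $\E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$. It uses
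\[
O\Big(\frac{L^2\Delta\sigma^2}{K\epsilon^6}\Big)\ \text{samples per device}\qquad\text{and}\qquad O\Big(\frac{L\Delta}{\epsilon^2}\Big)\ \text{rounds}.
\]
In total and in expectation, it makes $O(L\Delta\sigma^2(L+\sigma^2)/\epsilon^6)$ forward passes and $O(L\Delta\sigma^2/\epsilon^4)$ vector-Jacobian products.
\end{theorem}

\begin{theorem}\label{th:auc}
Suppose Assumptions~\ref{as:smooth} and~\ref{as:auc} hold, $\epsilon\le\min\{\sigma,\sqrt{L\Delta}\}$, and $K\le\sigma^2/\epsilon^2$. The AUC variant satisfies $\E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$ using $O(L\Delta\sigma(\sigma+\sqrt L)/(K\epsilon^4))$ examples per device and $O(L\Delta/\epsilon^2)$ rounds.
\end{theorem}

The next theorem gives the matching lower bounds. Budgets of queries, samples and rounds are worst-case budgets.

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ with the following property. Let $B,C_g,L>0$, $L_g=L/B$, $0<\Delta\le\min\{1,\sigma^2/L\}$, and $\epsilon\le c\sqrt{L\Delta}$. Consider a randomized algorithm on $K$ devices that makes at most $\exp(c\sigma^2/\epsilon^2)$ queries.
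\begin{enumerate}
\item[(a)] Suppose it achieves $\E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$ on all instances satisfying Assumptions~\ref{as:inner}--\ref{as:smooth} with $d_g=1$, $f(y)=\I[y\le0]$, and $r$ a positive multiple of $\|x\|^2$. If it is single-pass, it needs $\Omega(L^2\Delta\sigma^2/\epsilon^6)$ samples in total.
\item[(b)] Suppose it achieves this accuracy on all AUC instances satisfying Assumptions~\ref{as:smooth} and~\ref{as:auc}, with such an $r$. If it is single-pass, it needs $\Omega(L\Delta\sigma^2/\epsilon^4)$ examples in total.
\item[(c)] If $K\ge2$, either guarantee requires $\Omega(L\Delta/\epsilon^2)$ rounds, whether or not the algorithm is single-pass.
\end{enumerate}
The hard instances have dimension $d=O(L\Delta\sigma^2/\epsilon^4)$.
\end{theorem}

\begin{remark}
In their common parameter range, Theorems~\ref{th:upper} and~\ref{th:lower} show that the single-pass sample complexity is $\Theta(L^2\Delta\sigma^2/\epsilon^6)$, with no logarithmic gap. One algorithm attains this rate, linear speedup and the optimal number of rounds together. For the AUC the exponent $4$ is tight, and so is the dependence on all parameters when $L\le\sigma^2$. The lower bound grows without limit in $B$, so a dimension-free result needs some condition like Assumption~\ref{as:outer}.
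\end{remark}

\begin{remark}
As in \cite{zhang}, communication is measured in rounds. Our messages are large: a round carries $O(\sigma^2/\epsilon^2)$ model-sized vectors in expectation, and the AUC variant also sends scores. That variant saves samples but still makes $O(1/\epsilon^6)$ forward passes. The lower bounds use weight decay, and parts (a) and (b) do not cover methods that revisit a stored dataset.
\end{remark}

\paragraph{Challenges.}
Formally, the gradient of a classification error is an integral over the decision boundary, which no sample hits. Samples close to the boundary need not have the same mean gradient as those on it. We avoid comparing the two. Instead, we bound the change in $F$ by a quadratic form built from nearby samples. Since $F$ is smooth, its gradient must be small in every direction in which this form is small. This yields the subspace.

For the lower bound, the construction of \cite{arjevani} hides a direction by revealing it rarely with a large gradient. This is not available when the model is Lipschitz and smooth on every sample. We let all links of the chain share one noisy block of coordinates. An informative sample reveals only one bit about the current link. Each of $\epsilon^{-2}$ links needs $\epsilon^{-2}$ bits, and one sample in $\epsilon^{-2}$ is informative. For the AUC, a constant fraction of the examples is informative, which removes the last factor.

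\section{Conclusion}

We showed that discontinuous metrics of smooth models can be optimized to stationarity with a number of samples independent of the model size. The optimal single-pass rate is $\epsilon^{-6}$ in general and $\epsilon^{-4}$ for the AUC. Both rates are attained on heterogeneous devices with linear speedup and the optimal $\epsilon^{-2}$ rounds. The optimal message size and the sample complexity with data reuse remain open.

\appendix
\section{Proof}\label{app}

\subsection{Upper Bounds}

We fix one iteration and condition on $x=x_t$. Write
\[
A=\nabla g(x;\xi),\qquad \kappa=\kappa_b(x;\xi),\qquad \Sigma=\frac{\E[\kappa A^\top A]}{b^2},\qquad P=UU^\top,
\]
\[
\phi_v(\xi)=f(g(x+v;\xi);\xi)-f(g(x;\xi);\xi),\qquad \psi_v=\tfrac12(\phi_v-\phi_{-v}).
\]
The matrix $P$ is the orthogonal projector onto the subspace built in Step 3. Eq.~\eqref{eq:params} and $D\ge D_0$ give
\begin{equation}\label{eq:relations}
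\E[\kappa]\le\nu=L\delta^2,\qquad L\nu=\gamma^2,\qquad L_g\delta^2\le b,\qquad sC_g\le b,\qquad \frac{C_g^2}{b^2}=\frac{\sigma^2}{\nu^2}\le\frac{LD_0}{\nu}.
\end{equation}
In Theorem~\ref{th:upper}, the condition on $K$ also gives $D_0\le n\nu\le2D_0$.

Heterogeneity enters only through the following fact. Suppose a function $X$ is averaged over $n$ independent samples, $n/K$ from each device. Then the average has mean $\E_\D[X]$ and variance at most $\E_\D\|X\|^2/n$.

\begin{lemma}\label{lem:envelope}
Given Assumptions~\ref{as:inner}--\ref{as:smooth}, for all $\|v\|\le\delta$ and all $\xi$,
\begin{equation}\label{eq:envelope}
|\phi_v(\xi)|\le2\kappa\big(1+\|Av\|^2/b^2\big).
\end{equation}
Moreover, if $z$ is uniform on the sphere of radius $\sqrt D$, then $\E_z[\psi_{sUz}(\xi)^2]\le24\kappa^2$.
\end{lemma}

\begin{proof}
By Assumption~\ref{as:inner} and Eq.~\eqref{eq:relations}, $\|g(x+v;\xi)-g(x;\xi)\|\le\|Av\|+b/2$. The square of the right side is at most $2\|Av\|^2+b^2/2$. Assumption~\ref{as:outer} then gives Eq.~\eqref{eq:envelope}, and the same bound holds for $\psi_v$.

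Now let $v=sUz$, so $\|v\|\le\delta$. For any vector $a$ we have $\E\ip az^2=\|a\|^2$ and $\E\ip az^4\le3\|a\|^4$. Apply these to the rows of $AU$, using Minkowski's inequality for the second. This gives $\E\|AUz\|^2\le C_g^2$ and $\E\|AUz\|^4\le3C_g^4$. Since $sC_g\le b$, we obtain $\E_z[\psi_v^2]\le4\kappa^2(1+2+3)$.
\end{proof}

\begin{lemma}\label{lem:structure}
Given Assumptions~\ref{as:inner}--\ref{as:smooth}, there is a vector $q$, depending only on $x$, such that
\[
\nabla F(x)=Lq+\Sigma q,\qquad L\|q\|^2+q^\top\Sigma q\le16\nu.
\]
\end{lemma}

\begin{proof}
Let $H=LI+\Sigma$, and take any $v$ with $v^\top Hv\le\nu$. Then $\|v\|\le\delta$, and
\[
\ip{\nabla F(x)}{v}\le F(x+v)-F(x)+\frac L2\|v\|^2\le2\nu+2v^\top\Sigma v+\frac L2\|v\|^2\le4\nu,
\]
where the first step uses Assumption~\ref{as:smooth} and the second uses Eq.~\eqref{eq:envelope}. Maximizing over $v$ gives $\nabla F(x)^\top H^{-1}\nabla F(x)\le16\nu$. Take $q=H^{-1}\nabla F(x)$.
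\end{proof}

\begin{lemma}\label{lem:subspace}
Under the conditions of Theorem~\ref{th:upper} or Theorem~\ref{th:auc}, $\E\|(I-P)\nabla\Phi(x)\|^2\le48\gamma^2$.
\end{lemma}

\begin{proof}
It suffices to find a random vector $\hat p$ in the range of $P$ with mean $\Sigma q$ and variance at most $3Lq^\top\Sigma q$. Indeed, since $P\nabla r(x)=\nabla r(x)$, Lemma~\ref{lem:structure} then gives
\[
\E\|(I-P)\nabla\Phi(x)\|^2\le\E\|\nabla F(x)-\hat p\|^2\le L^2\|q\|^2+3Lq^\top\Sigma q\le48L\nu=48\gamma^2.
\]
The algorithm does not need to know $\hat p$.

For Algorithm~\ref{alg}, take $\hat p=\frac1{nb^2}\sum\ip pq\,p$, where the sum runs over the uploaded vectors. Its mean is $\Sigma q$. For Gaussian $\zeta$,
\[
\E_\zeta\big[\|A^\top\zeta\|^2\ip{\zeta}{Aq}^2\big]=\|A\|_F^2\|Aq\|^2+2\|A^\top Aq\|^2\le3C_g^2\|Aq\|^2.
\]
Hence the variance of $\hat p$ is at most $\frac{3C_g^2}{nb^2}q^\top\Sigma q\le3Lq^\top\Sigma q$, where we used Eq.~\eqref{eq:relations} and $n\nu\ge D_0$.

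For the AUC variant, $\kappa=b^2/(b^2+g^2)$. Assumption~\ref{as:auc} gives the conditional bounds
\begin{equation}\label{eq:conditional}
\E[\kappa\mid a^+]\le\nu,\qquad \E[\kappa\mid a^-]\le\nu.
\end{equation}
Define the scalars $\beta^\pm(a^\pm)=\E[\kappa Aq\mid a^\pm]/b^2$. Then
\[
\Sigma q=\E[\beta^+\nabla h(x;a^+)]-\E[\beta^-\nabla h(x;a^-)].
\]
By Cauchy--Schwarz and Eq.~\eqref{eq:conditional}, $\E[(\beta^\pm)^2]\le\nu q^\top\Sigma q/b^2$. Let $\hat p$ be the empirical version of the last display on the examples of Step 2. Its variance is at most
\[
\frac{2}{n_1}\cdot\frac{C_g^2}{4}\cdot\frac{\nu q^\top\Sigma q}{b^2}\le\frac L2q^\top\Sigma q.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:response}
Let $e(z)=Y(z)-\ip{\nabla\Phi(x)}{Uz}$, with $z$ uniform on the sphere of radius $\sqrt D$. Under the conditions of Theorem~\ref{th:upper} or Theorem~\ref{th:auc}, $\E[e(z)^2]\le362\gamma^2$.
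\end{lemma}

\begin{proof}
Condition on $D$ and $U$, and write $e=e_1+e_2$ with
\[
e_1(z)=\frac{F(x+sUz)-F(x-sUz)}{2s}-\ip{\nabla F(x)}{Uz}.
\]
The sampling error $e_2$ has mean zero given $z$. For Algorithm~\ref{alg}, this uses that $\psi_v(\xi)=0$ whenever $\kappa=0$. Thus $\E[e^2]=\E[e_1^2]+\E[e_2^2]$.

The function $e_1$ is odd, and its gradient has norm at most $L\delta=\gamma$ on the sphere. The Poincar\'e inequality on this sphere states that $\mathrm{Var}(e_1)\le\frac{D}{D-1}\E\|\nabla e_1\|^2$. Hence $\E[e_1^2]\le2\gamma^2$.

For Algorithm~\ref{alg}, with the convention $0/0=0$, Lemma~\ref{lem:envelope} gives
\[
\E[e_2^2]\le\frac1{ns^2}\E\Big[\frac{\psi_{sUz}^2}{\kappa}\Big]\le\frac{24\nu D}{n\delta^2}=\frac{24LD}{n}\le24\gamma^2\frac{D}{D_0}.
\]
Since $\E[D]\le D_0+n\nu\le3D_0$, the unconditional total is at most $74\gamma^2$.

For the AUC variant, write $\psi=\psi_{sUz}$, and let $\hat\D^\pm$ be the empirical distributions in Step 5. Then $se_2$ is the integral of $\psi$ against
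\[
(\hat\D^+-\D^+)\times\D^-\;+\;\D^+\times(\hat\D^--\D^-)\;+\;(\hat\D^+-\D^+)\times(\hat\D^--\D^-).
\]
This is Hoeffding's decomposition \cite{hoeffding}. Expand it with each example centered at its own device's distribution. All resulting summands are orthogonal, and centering does not increase second moments. Therefore
\[
s^2\E[e_2^2]\le\frac{\E[(\E[\psi\mid a^+,z])^2]+\E[(\E[\psi\mid a^-,z])^2]}{n_2}+\frac{\E[\psi^2]}{n_2^2}.
\]
By Cauchy--Schwarz and Eq.~\eqref{eq:conditional}, $(\E[\psi\mid a^\pm,z])^2\le\nu\,\E[\psi^2/\kappa\mid a^\pm,z]$. By Lemma~\ref{lem:envelope}, the right side has mean at most $24\nu^2$, and $\E[\psi^2]\le24\nu$. The choice of $n_2$ and $D\le5D_0$ now give
\[
\E[e_2^2]\le\frac{D}{\delta^2}\cdot\frac{72\nu^2}{D_0}\le360\gamma^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:estimator}
Under the conditions of Theorem~\ref{th:upper} or Theorem~\ref{th:auc},
\[
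\E\|u_t-\nabla\Phi(x)\|^2\le\tfrac12\|\nabla\Phi(x)\|^2+600\gamma^2.
\]
\end{lemma}

\begin{proof}
Condition on $D$, $U$ and the samples kept in Step 5. Then $Y$ is a fixed function, and the $z_m$ are independent with $\E[zz^\top]=I$. The mean of $u_t$ is $P\nabla\Phi(x)+U\E_z[ze(z)]$. The coordinates of $z$ are orthonormal in $L^2$, so Bessel's inequality gives $\|\E_z[ze(z)]\|^2\le\E_z[e^2]$. The variance of $u_t$ is at most
\[
\frac DM\E_z[Y^2]\le\frac12\big(\|\nabla\Phi(x)\|^2+\E_z[e^2]\big).
\]
Removing the conditioning and applying Lemma~\ref{lem:response}, we get
\[
\E\|u_t-P\nabla\Phi(x)\|^2\le\tfrac12\|\nabla\Phi(x)\|^2+543\gamma^2.
\]
The remaining error $(I-P)\nabla\Phi(x)$ is orthogonal to this one and is bounded in Lemma~\ref{lem:subspace}.
\end{proof}

These lemmas yield both upper bounds.

\begin{proof}[Proof of Theorems~\ref{th:upper} and~\ref{th:auc}]
The function $\Phi$ is $2L$-smooth and $\eta=1/(2L)$, so
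\[
\Phi(x_{t+1})\le\Phi(x_t)-\frac\eta2\|\nabla\Phi(x_t)\|^2+\frac\eta2\|u_t-\nabla\Phi(x_t)\|^2.
\]
Applying Lemma~\ref{lem:estimator} and summing over $t$ gives
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\Phi(x_t)\|^2\le\frac{8L\Delta}{T}+1200\gamma^2\le\epsilon^2.
\]
There are $2T$ rounds. Algorithm~\ref{alg} draws $2nT$ samples, with $n=O(L\sigma^2/\epsilon^4)$. Each batch keeps at most $2D_0$ samples in expectation, and the two batches are independent given $x_t$. In expectation, an iteration therefore uses at most $2D_0$ vector-Jacobian products and at most $2n+2\E[M]\cdot2D_0\le2n+48D_0^2$ forward passes. The AUC variant draws $2(n_1+n_2)T$ examples, with $n_1\le n_2=O(\sigma(\sigma+\sqrt L)/\epsilon^2)$.
\end{proof}

\subsection{Lower Bounds}

We first build a chain at unit scale and then realize it as a classification error and as an AUC. In this subsection, $C$ denotes an absolute constant that may change from line to line, and $x_0=0$.

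\paragraph{The Chain.}
Let $w=(w_0,\dots,w_N)\in(\R^D)^{N+1}$. The \emph{keys} $v_1,\dots,v_N$ belong to $\{\pm1/\sqrt D\}^D$. Fix a smooth nondecreasing function $\theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $y\in\R^D$, let $\Pi(y)=\theta(2-\|y\|^2)y$. This map is the identity on the unit ball and has norm at most $2$. Its first two derivatives have operator norm at most an absolute constant $C_\Pi$. Set
\[
\Lambda=48(C_\Pi+1),\qquad \tau=\frac1{384\Lambda^2}.
\]
For a constant $R\ge1$ chosen below, define $t_0=5\tau$ and, for $1\le j\le N$,
\[
t_j(w)=\ip{v_j}{R\,\Pi(w_j/R)},\qquad
G_j(w)=\theta\Big(\frac{t_{j-1}}\tau-3\Big)\,\theta\Big(1-\sum_{l\ge j}\theta\Big(\frac{t_l}\tau-2\Big)^2\Big).
\]
The gate $G_j$ vanishes with all its derivatives unless $t_{j-1}>3\tau$ and $t_l<3\tau$ for every $l\ge j$. At each point, at most one $j$ meets this condition. Where the inner sum is at most $1$, its gradient has squared norm at most $C\sum_{l\geq j}\theta(t_l/\tau-2)^2\le C$. Its Hessian is block diagonal and bounded. Hence the first two derivatives of $G_j$ are bounded independently of $D$, $N$ and $R$.

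Let $\Psi:\R\to\R$ be any differentiable function such that
\begin{equation}\label{eq:profile}
0\le\Psi'\le\tfrac12,\qquad \Psi'\text{ is }\tfrac14\text{-Lipschitz},\qquad \Psi'(0)=\tfrac12,\qquad \Psi'(-1)=\tfrac14.
\end{equation}
Let $\omega$ be uniform on $\{\pm1\}^D$. Let $\iota\in\{0,1\}$ be an independent \emph{parity} that takes each value with probability at least $1/3$. Define
\begin{align*}
S(w;\omega,\iota)&=\ip{\omega}{w_0}-\sum_{j\equiv\iota\ (\mathrm{mod}\ 2)}G_j(w)\,\I[\ip{\omega}{v_j}<0], & J(w)&=\E[\Psi(S(w;\omega,\iota))],\\
Q_0(w)&=\sum_{j=1}^NG_j(w)\ip{\Pi(w_0)}{\Pi(w_j)}. &&
\end{align*}
Write $\nabla_j$ for the gradient in block $j$. There is an absolute constant $C_1$, independent of $R$, with $\|\nabla_j(J+Q_0)\|\le C_1$ for all $j\ge1$. Fix a smooth nondecreasing function $\Gamma$ that is zero on $(-\infty,\tau]$, is constant on $[5\tau,\infty)$, and satisfies $\Gamma'\ge C_1+4\Lambda\tau+1$ on $[2\tau,4\tau]$. Finally, set $R=1+C_1+C_\Pi\sup\Gamma'$ and
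\[
Q(w)=Q_0(w)+\sum_{j=1}^N\Gamma(t_j),\qquad W(w)=J(w)+Q(w)-\frac\Lambda2\|w\|^2.
\]
When gate $j$ is open, $J$ pulls $w_0$ toward $v_j$, and $Q_0$ passes this pull to $w_j$. The ramp $\Gamma$ then carries $w_j$ far enough to open the next gate.

\begin{lemma}\label{lem:regular}
The functions $S(\cdot;\omega,\iota)$, $J$ and $Q$ have $C$-Lipschitz gradients. Moreover,
\[
\|\nabla S\|\le C\sqrt D,\qquad \|\nabla Q\|\le C\sqrt N,\qquad |Q|\le CN,\qquad \sup W-W(0)\le CN.
\]
\end{lemma}

\begin{proof}
The claims about $S$ and $Q$ hold because at most one gate contributes at each point and $\sum_j\Gamma(t_j)$ is separable across blocks. Since $\E[\omega\omega^\top]=I$, we have $\E\ip{\nabla S(w)}{y}^2\le C$ for every unit vector $y$, and $\E(S(w)-S(w'))^2\le C\|w-w'\|^2$. By Eq.~\eqref{eq:profile} and Cauchy--Schwarz,
\[
|\ip{\nabla J(w)-\nabla J(w')}{y}|\le\tfrac14\E\big[|S(w)-S(w')|\,|\ip{\nabla S(w)}{y}|\big]+C\|w-w'\|\le C\|w-w'\|.
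\]
The last claim follows from $J(w)-J(0)\le(\|w_0\|+1)/2$ and $|Q|\le CN$.
\end{proof}

\begin{lemma}\label{lem:gradient}
If $t_N(w)<\tau$, then $\|\nabla W(w)\|\ge c_0$, where $c_0=1/(192(\Lambda+1))$.
\end{lemma}

\begin{proof}
Suppose that $\|\nabla W(w)\|<c_0$. Since $\|\nabla_0(J+Q)\|\le\frac12+2C_\Pi$, we have $\|w_0\|<1/24$. For $j\ge1$, the choice of $R$ similarly gives $\|w_j\|\le R/\Lambda$. Thus $t_j=\ip{v_j}{w_j}$ in a neighborhood of $w$.

No $t_j$ lies in $[2\tau,4\tau]$, since otherwise $\ip{\nabla_jW}{v_j}\ge\Gamma'(t_j)-C_1-\Lambda t_j\ge1$. Let $j-1\geq 0$ be the last index with $t_{j-1}>4\tau$. Then $j\le N$, and $t_l<2\tau$ for all $l\ge j$. Near $w$, the gate $G_j$ equals $1$ and all other gates vanish. Hence
\[
\nabla_jW=\nabla\Pi(w_j)^\top w_0+\Gamma'(t_j)v_j-\Lambda w_j.
\]
It follows that $w_j$ is within distance $1/24$ of a nonnegative multiple of $v_j$. Together with $t_j<2\tau$, this gives $\|w_j\|<1$. So $\Pi$ is the identity near both $w_0$ and $w_j$.

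Let $X=\ip{\omega}{v_j}$. It is symmetric, and $\E|X|\ge(\E X^2)^{3/2}/(\E X^4)^{1/2}\ge1/2$. Consider $\ip{\nabla_0J}{v_j}$ with $w_0$ replaced by $0$, which leaves the gates unchanged. The parity of $j$ contributes at least
\[
\tfrac13\E[\Psi'(-\I[X<0])X]=\tfrac1{24}\E|X|\ge\tfrac1{48},
\]
and the other parity contributes zero. By Eq.~\eqref{eq:profile}, restoring $w_0$ changes this derivative by at most $\|w_0\|/4\le1/96$. Therefore
\[
\ip{\nabla_0W}{v_j}\ge\frac1{96}+t_j-\Lambda\ip{w_0}{v_j},\qquad
\ip{\nabla_jW}{v_j}\ge\ip{w_0}{v_j}-\Lambda t_j.
\]
Adding $\Lambda$ times the second inequality to the first gives
\[
(\Lambda+1)\|\nabla W(w)\|\ge\frac1{96}-(\Lambda^2-1)t_j\ge\frac1{192},
\]
which is a contradiction.
\end{proof}

\paragraph{The Instances.}
For an integer $m\ge1$, let $Z_m,Z_m'$ be independent and uniform on $\bigcup_{i=1}^m[4i-1,4i+1]$. Define $\Psi_m(t)=m\,\Prob(Z_m'-Z_m<t)$. Then
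\[
\Psi_m'(t)=\sum_{|i|<m}\Big(1-\frac{|i|}{m}\Big)\frac{(2-|t-4i|)_+}{4},
\]
so $\Psi_m$ satisfies Eq.~\eqref{eq:profile}. Choose small absolute constants $c_1$, then $c_2$, and then the constant $c$ of Theorem~\ref{th:lower}. Set
\[
m=\Big\lfloor\frac{c_1L}{\epsilon^2}\Big\rfloor,\quad \alpha=\frac1{2m},\quad \lambda=\frac{c_0\alpha}{2\epsilon},\quad B_0=\frac B\pi,\quad D=\Big\lfloor\frac{c_2\sigma^2}{\epsilon^2}\Big\rfloor,\quad N=\Big\lfloor\frac{c_2L\Delta}{\epsilon^2}\Big\rfloor.
\]
The hypotheses give $N\le D$. For small $c$, the integers $m,N,D$ exceed any prescribed constant. Write $w=x/\lambda$ and let $r(x)=\alpha\Lambda\|w\|^2/2$. If $K\ge2$, the parity of a sample is the parity of its device's index. If $K=1$, it is a fair coin.

\emph{Classification.} Take $\Psi=\Psi_1$. On every device, a sample is \emph{informative} with probability $\alpha$. With $V$ uniform on $[-1,1]$, its output is
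\[
g=\frac{\alpha}{B_0}\big(S(w;\omega,\iota)+Z_1-Z_1'\big)\ \text{ if informative},\qquad
g=\frac1{B_0}\Big(V+\frac{2\alpha Q(w)}{1-\alpha}\Big)\ \text{ otherwise}.
\]

\emph{AUC.} Take $\Psi=\Psi_m$. A negative example has score $\alpha Z_m'/B_0$. A positive example is \emph{informative} with probability $1/2$, and its score is
\[
h=\frac{\alpha}{B_0}\big(S(w;\omega,\iota)+Z_m\big)\ \text{ if informative},\qquad
h=\frac{4V+16\alpha Q(w)}{B_0}\ \text{ otherwise}.
\]

\begin{lemma}\label{lem:instances}
For every choice of keys, both instances satisfy the respective assumptions of Theorem~\ref{th:lower}. In both, $\|\nabla\Phi(x)\|\ge2\epsilon$ whenever $t_N(x/\lambda)<\tau$.
\end{lemma}

\begin{proof}
We have $\alpha N\le c_2\Delta/c_1$ and $\Delta\le1$. For small $c_2$, Lemma~\ref{lem:regular} thus gives $16\alpha|Q|\le1$ and $\alpha(\sup W-W(0))\le\Delta$. In the classification instance,
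\[
\Prob(g>0)=\alpha J(w)+\frac{1-\alpha}{2}+\alpha Q(w).
\]
In the AUC instance, the informative positives contribute $J(w)/(2m)=\alpha J(w)$ to the AUC. Since $0\le\alpha Z_m'\le5/2$, the other positives contribute a constant plus $\alpha Q(w)$. In both cases,
\[
\Phi(x)=\text{constant}-\alpha W(x/\lambda).
\]
This bounds the initial gap. The gradient claim follows from Lemma~\ref{lem:gradient} and $\alpha/\lambda=2\epsilon/c_0$.

The variables $Z_1-Z_1'$ and $V$ have densities at most $1/2$, and $Z_m$ has density at most $\alpha$. Hence $g$ in the first instance, and both class scores in the second, have densities at most $B_0$.

By Lemma~\ref{lem:regular}, the functions $F$ and $r$ have smoothness constants at most $C\alpha/\lambda^2\le Cc_1L$, and the models have smoothness constants at most $Cc_1L/B$. The model gradients have norm at most $C\alpha\sqrt D/(B\lambda)\le C\sqrt{c_2}\,C_g$. All required bounds hold for small $c_1$ and $c_2$.
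\end{proof}

It remains to show that reaching the end of the chain is expensive.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Draw the keys independently and uniformly. The latent variables of a sample are its type, $\omega$, $\iota$, $V$ and the $Z$'s. They are independent of the keys, and we draw them in advance for every device. Treat the output $\hat x$ as one last query, and let $\bar q$ be the resulting query budget. We may assume the algorithm respects this budget whatever answers it receives.

Say that a query $x$ \emph{hits} $j$ if $t_j(x/\lambda)\ge\tau$. Every query hits $0$. It suffices to show that $\hat x$ hits $N$ with probability at most $1/2$. Lemma~\ref{lem:instances} then gives $\E\|\nabla\Phi(\hat x)\|^2\ge2\epsilon^2$ for some choice of keys. We use two facts.
\begin{enumerate}
\item[(i)] A point chosen independently of $v_j$ hits $j$ with probability at most $e^{-c_3D}$, where $c_3=\tau^2/(8R^2)$. This is Hoeffding's inequality, since $\|R\,\Pi(w_j/R)\|\le2R$.
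\item[(ii)] If a query does not hit $j$, its answer is unchanged when the function $t_j$ is replaced by zero. The answer then depends on $v_j$ only through the bit $\I[\ip{\omega}{v_j}<0]$. It can depend on this bit only if the sample is informative, has the parity of $j$, and the query hits $j-1$.
\end{enumerate}
Let $\ell=\lfloor c_3D/2\rfloor$. Since $N\le D$, for small $c$ we have $\ell\ge2$ and
\begin{equation}\label{eq:union}
N2^\ell\bar q\,e^{-c_3D}\le\tfrac14.
\end{equation}

\emph{Parts (a) and (b).} Order the queries by round, then by device, then by local time. For a single-pass algorithm, the queries to each sample are consecutive in this order. Let $H_j$ be the index of the first query that hits $j$, or $\infty$ if there is none. Let $\mathcal E_j$ be the event that $H_j<\infty$ and fewer than $\ell$ distinct informative samples are queried at indices in $[H_{j-1},H_j)$. An empty interval counts as having no samples.

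Fix the algorithm's seed, the latent variables, and all keys except $v_j$. For each string of $\ell$ bits, simulate the algorithm with $t_j$ replaced by zero. From the first hit of $j-1$ onward, give each distinct informative sample that is queried the next bit of the string in place of $\I[\ip{\omega}{v_j}<0]$. Stop if the string runs out. These simulations produce at most $2^\ell\bar q$ points, all independent of $v_j$.

On $\mathcal E_j$, fact (ii) shows that one simulation agrees with the true run up to and including the location of query $H_j$. By fact (i), $\Prob(\mathcal E_j)\le2^\ell\bar q\,e^{-c_3D}$. By Eq.~\eqref{eq:union}, no $\mathcal E_j$ occurs with probability at least $3/4$.

Suppose that no $\mathcal E_j$ occurs and $\hat x$ hits $N$. Backward induction gives $H_0<H_1<\dots<H_N<\infty$. Each of the $N$ intervals involves at least $\ell$ informative samples, and at most one of these was queried before the interval began. Thus at least $N(\ell-1)=\Omega(L\Delta\sigma^2/\epsilon^4)$ informative samples were drawn. This proves (b).

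For (a), suppose the sample budget is at most $N(\ell-1)/(4\alpha)$. Every fresh sample is informative with probability $\alpha$. By Markov's inequality, $N(\ell-1)$ informative samples are drawn with probability at most $1/4$. So $\hat x$ hits $N$ with probability at most $1/2$. Since $N(\ell-1)/\alpha=\Omega(L^2\Delta\sigma^2/\epsilon^6)$, part (a) follows.

\emph{Part (c).} The \emph{past} of a query consists of all queries in earlier rounds and the earlier queries of the same device. The past of $\hat x$ consists of all other queries. For $j\ge2$, let $\mathcal E_j'$ be the event that some query hits $j$ although its past contains no hit of $j$ and no hit of $j-1$ by a device with the parity of $j$.

By fact (ii), such a query also occurs in the simulation that replaces $t_j$ and all bits $\I[\ip{\omega}{v_j}<0]$ by zero. That simulation is independent of $v_j$. Hence $\Prob(\mathcal E_j')\le\bar q\,e^{-c_3D}$, and with probability at least $3/4$ none of these events occurs.

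In that case, every hit of $j\ge2$ has in its past a hit of $j-1$ by a device with the parity of $j$. To see this, consider the earliest hit of $j$ among the query and its past. If $\hat x$ hits $N$, repeating this step gives $N-1$ queries, each in the past of the next, made by devices of alternating parity. Consecutive ones are on different devices, so they lie in different rounds. The algorithm therefore needs at least $N-1=\Omega(L\Delta/\epsilon^2)$ rounds.

Finally, the dimension is $(N+1)D=O(L\Delta\sigma^2/\epsilon^4)$.
\end{proof}

\end{document}
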